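\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rhi}{\rho_{\mathrm{hi}}}
\newcommand{\rlo}{\rho_{\mathrm{lo}}}
\newcommand{\rnom}{\rho_{\mathrm{nom}}}
\newcommand{\Lhi}{\Lambda_{\mathrm{hi}}}
\newcommand{\thi}{\theta_{\mathrm{hi}}}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{Survival-Time Risk from the First Violation:\\ A Simpler Proof and a Sharper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler, self-contained proof of the theorems of Zheng, Xu, Hofmann, and Fitzek on survival-time risk over stationary finite-order Markov channels. For an open-loop schedule, they compare the risk with the expected number of violations by estimating all pairs of violations and applying Bonferroni's inequalities. We obtain both of their bounds from one identity for the first violation, with a single sum and no pairs. The resulting lower bound is sharper and is positive whenever the risk is. Their theorem on worst-case persistence, for dense attempts and channels one order above a fitted model, then follows with an explicit inequality for every mission length in place of its rare-failure statement. One implication in that theorem needs the persistence to take more than one compatible value, and we show that it can fail otherwise.
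\end{abstract}

\begin{IEEEkeywords}
Survival time, Markov channels, loss runs, first passage, open-loop scheduling, worst-case risk.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{networked} controller can tolerate isolated packet losses but fails when it receives no update for too long. The probability of such a survival-time violation depends on long loss patterns, whereas channel models are usually fitted to short ones. Zheng, Xu, Hofmann, and Fitzek~\cite{zheng} quantify this mismatch in two theorems. The first bounds the risk of an open-loop schedule in terms of the expected number of violations. The second maximizes this number over the channels that agree with a fit, and uses the first to show that the fit can understate a rare risk by a factor exponential in the survival time.

The probability of a long run has been studied since de Moivre. For independent trials, the classical solution is a recursion on the trial in which the first run is completed~\cite{uspensky,villarino}. Another approach counts each run at its start and controls the count through its moments~\cite{arratia,holst}. The proof in~\cite{zheng}, the only one of these theorems known to us, follows the second approach: it bounds the expected number of pairs of violations and truncates the inclusion--exclusion formula. This suggests a question: \emph{can the risk bounds be proved without estimating pairs of violations?}

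This paper does so by following the first approach. A violation is the first one unless the mission has already failed before the success that precedes it. Hence the expected count exceeds the risk by a sum of terms, each at most a fixed multiple of the risk itself. Decomposing at a first occurrence is an old idea. It underlies the recursion above and the familiar view of a hitting probability as a mean count divided by a mean clump size~\cite{aldous}, and~\cite[Sec.~IV-B]{zheng} uses the same partition to express the risk of feedback policies. Our observation is that it also replaces the whole moment argument, and gives more.

The contributions are the following.
(i) We derive both bounds of~\cite[Theorem~1]{zheng} from one identity and sharpen the lower one.
(ii) We deduce~\cite[Theorem~2]{zheng}, on dense attempts and channels one order above the fit, with a bound on the risk ratio that holds for every mission length. The ``only if'' part of its claim (iii) requires a nondegenerate persistence interval, as a counterexample shows.
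(iii) In the same setting, we determine for which mission lengths the risk ratio retains its geometric growth.
No result of~\cite{zheng} or of the other references is assumed.

\section{System Model and Problem Statement}
\label{sec:model}

\subsection{Channel, Schedule, and Risk}

We adopt the model of~\cite{zheng}. The channel is a stationary binary Markov process $\{\gamma_t\}$ of order at most $M$, where $1$ stands for success and $0$ for loss. With the context $S_t=(\gamma_{t-M},\ldots,\gamma_{t-1})$ and a fixed $\eta\in(0,\frac12)$, its loss probabilities satisfy
\begin{equation}
q(w)=\Pr(\gamma_t=0\mid S_t=w)\in[\eta,1-\eta].
\label{eq:q}
\end{equation}
We write $\Pr(x)$ for the stationary probability of a word $x$, which is positive by~\eqref{eq:q}, and $\Pr(x\mid v)$ for the probability that $x$ follows the context $v$.

Fix a threshold $D\ge1$ and a mission length $T\ge D$. An \emph{open-loop schedule} is a deterministic set $\cS\subseteq\{1,\ldots,T\}$ of attempted slots. The age starts at $d_0=0$. It is reset to $d_t=0$ if $t\in\cS$ and $\gamma_t=1$, and otherwise $d_t=d_{t-1}+1$. The first violation and the risk are
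\begin{equation}
\tau=\min\{t\le T:d_t\ge D\},\quad R(\cS)=\Pr(\tau\le T),
\end{equation}
with $\min\emptyset=\infty$. Attempts are \emph{dense} if $\cS=\{1,\ldots,T\}$.

\subsection{Compatible Class and Persistence}

Let $M=L+1$, and let $c$ give the probabilities of all words of length at most $L+1$. A channel as above is \emph{compatible} if it has these word probabilities, and we assume that one exists. The \emph{fitted model} is the order-$L$ channel with loss probability $c(m0)/c(m)$ after the word $m\in\{0,1\}^L$. Under dense attempts, $R_{\mathrm{nom}}$ denotes its risk, and $R^+$ and $R^-$ denote the supremum and infimum of the risk over compatible channels. The problem is to compare these three numbers through the \emph{persistence} $\rho=q(0^M)$.

\begin{lemma}[Range of the persistence]\label{lem:range}
Let $\beta=c(10^L)/c(0^M)$. The persistences of the compatible channels form the interval $[\rlo,\rhi]$, where
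\begin{align*}
\rlo&=\max\{\eta,\,1-(1-\eta)\beta\},\\
\rhi&=\min\{1-\eta,\,1-\eta\beta\}.
\end{align*}
The fitted model is compatible, with persistence $\rnom=c(0^M)/c(0^L)$.
\end{lemma}

\begin{IEEEproof}
Probabilities as in~\eqref{eq:q} define a compatible channel iff $c$ is invariant for the context chain, i.e., iff
\begin{equation}
c(m0)=c(0m)\,q(0m)+c(1m)\,q(1m)
\label{eq:balance}
\end{equation}
for all $m\in\{0,1\}^L$; the equation for $m1$ follows by subtraction from $c(m)$. The unknowns $\rho$ and $q(10^L)$ occur only in the equation for $m=0^L$, which reads $1-\rho=\beta q(10^L)$. The other equations are solvable by assumption, so $\rho$ is attained iff $\rho$ and $(1-\rho)/\beta$ lie in $[\eta,1-\eta]$. This is the stated interval. By~\eqref{eq:balance}, $c(m0)/c(m)$ is an average of two numbers in $[\eta,1-\eta]$, and taking it for both $q(0m)$ and $q(1m)$ solves~\eqref{eq:balance}.
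\end{IEEEproof}

Lemma~\ref{lem:range} is all that we need of the box description in~\cite[Lemma~1]{zheng}.

\section{The First Violation: One Identity Suffices}
\label{sec:main}

\subsection{Open-Loop Schedules}
\label{subsec:open}

For $s\in\cS$ with $s\le T-D$, let $A_s$ be the event that the attempt at $s$ succeeds and all attempts in $(s,s+D]$ fail. Let $A_0$ be the event that all attempts in $(0,D]$ fail. With sums over $s$ running over these indices, including $0$, put
\begin{gather*}
\Lambda_\cS=\sum_s\Pr(A_s),\qquad J_\cS=|\cS\cap(D,T-D]|,\\
\kappa_\cS=\max_{s\ne0,\,w}\Pr(A_s\mid S_s=w),
\end{gather*}
where an empty maximum is $0$. These are the constants of~\cite{zheng}, where $J_\cS$ is written as the maximum of $|\cS\cap(s+D,T-D]|$, attained at $s=0$.

\begin{theorem}[Open-loop risk]\label{thm:bound}
Every open-loop schedule satisfies
\begin{equation}
\Lambda_\cS(1-J_\cS\kappa_\cS)\le\frac{\Lambda_\cS}{1+J_\cS\kappa_\cS}\le R(\cS)\le\Lambda_\cS.
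\label{eq:bound}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The event $A_s$ says that the age runs through $0,1,\ldots,D$ from slot $s$ on. Hence $\{\tau=s+D\}=A_s\setminus\{\tau<s\}$, and these events partition $\{\tau\le T\}$, so
\begin{equation}
\Lambda_\cS-R(\cS)=\sum_s\Pr(A_s,\ \tau<s).
\label{eq:identity}
\end{equation}
As $\tau\ge D$, only the $J_\cS$ terms with $s>D$ can be nonzero. As $\{\tau<s\}$ is decided before slot $s$, the Markov property bounds each by $\kappa_\cS\Pr(\tau<s)\le\kappa_\cS R(\cS)$. Thus $0\le\Lambda_\cS-R(\cS)\le J_\cS\kappa_\cS R(\cS)$, which with $1-x\le1/(1+x)$ for $x\ge0$ gives~\eqref{eq:bound}.
\end{IEEEproof}

The outer bounds in~\eqref{eq:bound} are~\cite[Theorem~1]{zheng}.

\subsection{Dense Attempts and the Worst Channel}
\label{subsec:dense}

Now take dense attempts and a compatible channel, drop $\cS$ from the notation, and let $k=D-M\ge1$ and $n=T-D$. After $M$ losses, each further loss has probability $\rho$, so $\Pr(A_0)=\Pr(0^D)=c(0^M)\rho^k$. By stationarity, each of $A_1,\ldots,A_n$ has probability
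\[
a=\Pr(0^D)-\Pr(0^{D+1})=c(0^M)\rho^k(1-\rho).
\]
With $\varphi(\rho)=\rho^k[1+n(1-\rho)]$, this gives
\begin{equation}
\Lambda=c(0^M)\varphi(\rho)=a\Bigl(n+\frac1{1-\rho}\Bigr).
\label{eq:count}
\end{equation}
Following~\cite{zheng}, define the channel constant
\[
\theta=\frac{\max_{v:\,v_M=1}\Pr(0^M\mid v)}{c(0^M)(1-\rho)},
\]
which depends on neither $D$ nor $T$. For $s\ge1$, the event $A_s$ needs $M$ losses after a context ending in $1$ and then $k$ more, so $\kappa\le\theta a$. Since $J\le n$ and $na\le\Lambda$, Theorem~\ref{thm:bound} yields
\begin{equation}
\frac{\Lambda}{1+\theta\Lambda}\le R\le\Lambda.
\label{eq:dense}
\end{equation}
The \emph{rare-failure regime} of~\cite{zheng} is $\theta\Lambda\ll1$. We fix any compatible channel with persistence $\rhi$ and denote its constants by $\thi$ and $\Lhi$.

\begin{theorem}[Worst compatible channel]\label{thm:worst}
For dense attempts with $M=L+1$ and $k\ge1$, the following hold.

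\textup{(i)} For $n\le k$, $\varphi$ increases on $[0,1]$, so $\rhi$ maximizes $\Lambda$.

\textup{(ii)} For $n>k$, $\varphi$ increases up to $\rho^\star=\frac{k}{k+1}(1+\frac1n)$ and decreases afterwards. Among compatible channels, $\Lambda$ is largest at $\rho_w=\min\{\max\{\rho^\star,\rlo\},\rhi\}$ and smallest at $\rlo$ or $\rhi$.

\textup{(iii)} If $k\ge\rhi/(1-\rhi)$, then $\rhi$ maximizes $\Lambda$ for every $T\ge D$. The converse holds when $\rlo<\rhi$.

\textup{(iv)} If a compatible channel has persistence $\rho'$ and risk $R'$, then for every $T\ge D$,
\begin{equation}
(1+\thi\Lhi)\frac{R^+}{R'}\ge\frac{\varphi(\rhi)}{\varphi(\rho')}\ge\Bigl(\frac{\rhi}{\rho'}\Bigr)^{k}\frac{1-\rhi}{1-\rho'}.
\label{eq:ratio}
\end{equation}
Hence, as long as $\thi\Lhi$ stays bounded, and in particular in the rare-failure regime, $R^+/R_{\mathrm{nom}}$ and $R^+/R^-$ are at least positive constants times $(\rhi/\rnom)^D$ and $(\rhi/\rlo)^D$, respectively.
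\end{theorem}

\begin{IEEEproof}
Put $\rho^\star=\infty$ if $n=0$, and otherwise define it by the formula in (ii). For $\rho>0$, the derivative of $\varphi(\rho)=(n+1)\rho^k-n\rho^{k+1}$ has the sign of $\rho^\star-\rho$. Since $\rho^\star\ge1$ iff $n\le k$, this and Lemma~\ref{lem:range} give (i) and (ii). Likewise, $\rhi$ is a maximizer if $\rhi\le\rho^\star$, and for $\rlo<\rhi$ only then. This inequality holds for all $n$ iff $\rhi\le k/(k+1)$, which gives (iii).

In~\eqref{eq:ratio}, the first inequality holds because $R^+\ge\Lhi/(1+\thi\Lhi)$ and $R'\le c(0^M)\varphi(\rho')$ by~\eqref{eq:dense}. The second holds because the last factor in~\eqref{eq:count} increases with $\rho$. Finally, apply~\eqref{eq:ratio} to the fitted model and to a channel with persistence $\rlo$, whose risk is at least $R^-$.
\end{IEEEproof}

\section{Comparison and Sharpness}
\label{sec:compare}

The proofs are now complete. This section compares them with the earlier ones and examines the two conditions in Theorem~\ref{thm:worst}.

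\subsection{Comparison with the Pair Estimate}

The proof printed in~\cite{zheng} introduces a random count of violations, shows that any two violations are separated in time, and bounds a double sum of joint probabilities. It then applies the union bound for one side and the second Bonferroni inequality for the other. Identity~\eqref{eq:identity} replaces these steps and uses only additivity of probability. The evaluation of $\Lambda$, the estimate $\kappa\le\theta a$, and the differentiation of $\varphi$ are the same as in~\cite{zheng}. Claim (iv) is derived there from an auxiliary inequality, with the details left to a supplementary repository that we have not examined. Here it is read off from~\eqref{eq:count} and~\eqref{eq:dense}.

The sharper bound does not follow from the mean and the pair estimate alone. For $0<\Lambda\le1$ and $0<x\le\frac12$, consider a count that equals $1$ with probability $(1-2x)\Lambda$, equals $2$ with probability $x\Lambda$, and is $0$ otherwise. It has mean $\Lambda$ and $x\Lambda$ expected pairs, yet it is positive only with probability $(1-x)\Lambda<\Lambda/(1+x)$.

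The difference is visible in the running example of~\cite{zheng}, where $L=1$, $\eta=0.05$, $c(00)=0.12$, $c(01)=c(10)=0.08$, and $c(11)=0.72$. The channel with $q(00)=0.9$, $q(10)=0.15$, $q(01)=0.55$, and $q(11)=0.05$ satisfies~\eqref{eq:balance}. For dense attempts with $T=60$ and $D=10$, it has $\Lambda=0.72\cdot0.9^8$, $J=40$, and $\kappa=0.85\cdot0.55\cdot0.15\cdot0.9^8$. Then $J\kappa\approx1.21$ and the earlier lower bound is negative, whereas Theorem~\ref{thm:bound} gives $0.140\le R\le0.310$.

\subsection{The Degenerate Class}

The equivalence in claim (iii) is stated in~\cite{zheng} without the condition $\rlo<\rhi$, but the condition cannot be dropped. Let $L=1$, and let $c$ come from the two-state chain that changes state with probability $\eta$. Then $\beta=\eta/(1-\eta)$, so $\rlo=\rhi=1-\eta$. All compatible channels have the same $\Lambda$, and $\rhi$ is trivially a maximizer for every $T$. This includes the case $k=1$, where $k<\rhi/(1-\rhi)$.

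\subsection{The Range of Geometric Growth}

Theorem~\ref{thm:worst}(iv) asks only that the expected number of violations be bounded, not that it be small. This condition is also necessary.

\begin{proposition}[Range of geometric growth]\label{prop:range}
In the setting of Theorem~\ref{thm:worst}, fix a compatible channel with persistence $\rho'<\rhi$ and risk $R'$. Let $D\to\infty$ with any $T=T(D)\ge D$. Then $(\rho'/\rhi)^kR^+/R'$ is bounded away from zero if and only if $\Lhi$ is bounded.
\end{proposition}

\begin{IEEEproof}
Sufficiency follows from~\eqref{eq:ratio}. Let $\Lambda'$ and $\theta'$ be the constants of the fixed channel. By $R^+\le1$ and~\eqref{eq:dense}, $R^+/R'\le1/\Lambda'+\theta'$. Since $1+n(1-\rho)$ is nonincreasing in $\rho$, we also have $\Lambda'\ge(\rho'/\rhi)^k\Lhi$. Therefore
\[
\Bigl(\frac{\rho'}{\rhi}\Bigr)^k\frac{R^+}{R'}\le\frac1{\Lhi}+\theta'\Bigl(\frac{\rho'}{\rhi}\Bigr)^k,
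\]
which tends to zero along any subsequence with $\Lhi\to\infty$.
\end{IEEEproof}

\section{Conclusion}

This paper proved the survival-time risk bounds of~\cite{zheng} from one identity for the first violation. For open-loop schedules over finite-order Markov channels, the identity removes the pair estimate and the Bonferroni inequalities, and it improves the factor $1-J\kappa$ to $1/(1+J\kappa)$. For dense attempts and channels one order above the fit, it gives the worst-case persistence theorem with an explicit risk ratio at every mission length. Against any less persistent channel, this ratio keeps the stated geometric growth exactly when the most persistent channel has a bounded expected number of violations.

\end{document}
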